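\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\bpara}[1]{\smallskip\paragraph{\textbf{#1}}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\HP}{\mathbb H^+}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\out}{\mathrm{out}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Cauchy noise loss at convergence]{Cauchy noise loss at convergence:\\ spectral collapse and the exact validation loss\\ for compound Wishart models}
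\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hayase's Cauchy noise loss fits a random matrix model to the spectrum of one sample. We determine what complete optimization of this loss achieves for the compound Wishart model $Z^*\diag(b)Z$, where $Z$ is a real or complex $p\times d$ Gaussian matrix with $p\ge d$. We assume that $p/d$ converges and that the entries of $b$ fill an interval with a continuous positive density, both at a polynomial rate.

With probability tending to one, every stationary point, at every noise scale in a fixed compact range, has only $O(\log d)$ distinct entries. Its validation loss is therefore at least of order $\sqrt p/\log d$. For global minimizers at a fixed scale $\gamma$, we find the asymptotic number of clusters and prove that the validation loss is $(C_\gamma+o(1))\sqrt p/\log d$. The constant $C_\gamma$ is given by a conformal map. It is bounded away from zero and infinity, and it approaches its infimum as $\gamma\to0$.
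\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\noindent A large random matrix is often observed only once, and its parameters must then be read from one list of eigenvalues. Free probability predicts this list from the parameters. Hayase \cite{Ha} turned the prediction into a method of estimation. One smooths the observed spectrum and its free deterministic equivalent (FDE) by a Cauchy noise of scale $\gamma$, and minimizes their cross-entropy by stochastic gradient descent. He proved that the empirical objective is uniformly close to its deterministic counterpart. He left open how to choose $\gamma$ and how the non-convex optimization behaves. We ask how much could be gained by settling both questions perfectly.

\bpara{Compound Wishart Model}
The first experiment of \cite[Section 6.1]{Ha} concerns
\[
W=Z^*\diag(b)Z ,
\]
where $Z$ is a $p\times d$ Ginibre matrix and the entries of $b$ are drawn uniformly from an interval. The search is over $v\in[-M,M]^p$, and the result is judged by the \emph{validation loss}
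\[
V(v,b)=\|\mathrm{sort}(v)-\mathrm{sort}(b)\|_2 .
\]
We study this experiment in large dimension, for any continuous positive density on the interval.

\bpara{Collapse of the Fitted Spectrum}
Although the true parameter has $p$ distinct entries, the fitted one has only of order $\log d$. Here is the mechanism. Free deconvolution of the sample gives the true distribution plus an error of size about $1/d$. This error is carried by a region of the complex plane, so it grows geometrically on polynomials of increasing degree. At a degree $n$ of order $\log d$, the deconvolved moments cease to be those of a positive measure. The minimizer follows them up to that degree, and then resembles a Gauss quadrature rule with $n/2$ nodes.

\bpara{Our Contribution}
All statements below assume Gaussian $Z$, $p\ge d$, and the regularity condition (A) of Section \ref{sec:model}.

The main contribution is the exact asymptotics of every global minimizer at a fixed scale (Theorem \ref{thm:min}). We find the exponent of the minimal loss, the number of clusters, and the constant $C_\gamma$ in $V\sim C_\gamma\sqrt p/\log d$.

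The second is a lower bound that does not depend on the optimizer (Theorem \ref{thm:stat}). Every stationary point has $O(\log d)$ distinct entries and validation loss at least of order $\sqrt p/\log d$. The scale may be chosen from the data within a fixed compact range.

The third concerns the choice of a fixed scale (Proposition \ref{prop:scale}). Small scales are asymptotically best for the global minimizer, but they gain only a bounded factor.

The last shows that the error is caused by the final part of the optimization (Proposition \ref{prop:near}). Some parameters have a loss within a factor $d^\eps$ of the minimum and a polynomially smaller validation loss.

\section{Related Work}

\noindent The FDE of the compound Wishart model determines $b$ up to permutation \cite{Ha2}. For positive $b$, our problem is the estimation of a population covariance spectrum. El Karoui \cite{EK} and Ledoit--Wolf \cite{LW} proved consistency for estimators that invert the Marchenko--Pastur equation numerically. Kong--Valiant \cite{KV} gave Wasserstein upper bounds by matching moments. Analytic approaches to free deconvolution appear in \cite{ATV,CGKV}. These works bound errors from above. We are not aware of an earlier description of the stationary points of the empirical Cauchy noise loss, or of the exact error of its minimizer.

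The closest phenomenon is known for classical mixtures. Lindsay \cite{Li} showed that the nonparametric maximum likelihood estimator is discrete. Polyanskiy--Wu \cite{PW} proved that for subgaussian Gaussian mixtures its number of atoms is at most logarithmic in the sample size. Han--Shen--Wu \cite{HSW} study this self-regularization in all dimensions. We take from \cite{PW} the idea of counting the zeros of the derivative of the first variation by complex analysis. Those problems are convex and have independent observations. Here the model is nonlinear, the eigenvalues are dependent, and all weights are fixed at $1/p$. The link between noisy moments and Gauss quadrature also underlies the denoised method of moments of Wu--Yang \cite{WY}.

Our proofs use Biane's description of subordination domains \cite{Bi}, the absence of outliers \cite{Ma,FSW}, Kane's equal-weight quadratures \cite{Ka}, and Vaaler's extremal polynomials \cite{Va}. For the inequalities of Markov, Bernstein and Remez, see \cite{BE}.

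\section{Random Matrix Models}\label{sec:model}

\bpara{Basic Notation}
We write $\HP$ for the upper half-plane, $G_\mu(z)=\int(z-x)^{-1}\mu(dx)$, $\mu(f)=\int f\,d\mu$, and $P_\gamma(x)=\gamma/\pi(x^2+\gamma^2)$. Fix $M>0$, and let $\cP$ be the set of probability measures on $[-M,M]$. For $v\in[-M,M]^p$ put $\alpha_v=p^{-1}\sum_i\delta_{v_i}$. Then $V(v,b)=\sqrt p\,\mathcal W_2(\alpha_v,\alpha_b)$, where $\mathcal W_k$ is the Wasserstein distance of order $k$.

\subsection{The Model and Its Loss}
Let $Z$ be a real or complex $p\times d$ Ginibre matrix with entries of variance $1/d$. Put $c_d=p/d$, and let $\nu$ be the spectral distribution of $W=Z^*\diag(b)Z$. We assume the following as $d\to\infty$.

\begin{itemize}
\item[(A)] We have $p\ge d$. The vector $b$ is deterministic, with entries in a compact interval $E\subset[-M,M]$. There are $c\ge1$, $a\in(0,1)$ and a probability measure $\alpha_0$ on $E$, with a continuous and strictly positive density $f_0$, such that
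\[
|c_d-c|+\sup_x\big|(\alpha_b-\alpha_0)((-\infty,x])\big|=O(d^{-a}).
\]
\end{itemize}
Independent draws from $\alpha_0$ satisfy the condition on $b$ almost surely, for any $a<1/2$.

For $\alpha\in\cP$ put
\begin{align*}
K_\alpha(w)&=w+c_d\int\frac{vw}{w-v}\,\alpha(dv)=(1-c_d)w+c_dw^2G_\alpha(w),\\
I_\alpha(w)&=c_d\int_{v\ne0}\frac{v^2}{|w-v|^2}\,\alpha(dv).
\end{align*}
The FDE $\mu_\alpha$ is the compound free Poisson law whose reciprocal Cauchy transform $F_\alpha=1/G_{\mu_\alpha}$ satisfies $K_\alpha(F_\alpha(z))=z$ on $\HP$. For $\alpha=\alpha_v$ this is the fixed point equation of \cite[Section 4]{Ha}. The subscript $b$ refers to $\alpha_b$. The subscript $0$ refers to $\alpha_0$, with $c$ in place of $c_d$.

\begin{defn}
Put $q=P_\gamma*\nu$ and $q_\alpha=P_\gamma*\mu_\alpha$. The \emph{loss} is
\[
\cL_\gamma(\alpha)=\int q\log\frac q{q_\alpha}\,dx,\qquad \cL_\gamma(v)=\cL_\gamma(\alpha_v).
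\]
A point $v\in[-M,M]^p$ is \emph{stationary} if $\partial_{v_i}\cL_\gamma(v)=0$ whenever $|v_i|<M$.
\end{defn}

The loss is the empirical Cauchy cross-entropy of \cite{Ha} minus a term that does not depend on $v$. Every local minimizer is stationary.

\subsection{From the Cauchy Noise to a Conformal Map}

\begin{lem}\label{lem:biane}
The map $K_\alpha$ sends $\{w\in\HP:I_\alpha(w)<1\}$ conformally onto $\HP$ and extends to a homeomorphism of the closures. Its inverse is $F_\alpha$. Moreover $\Im K_\alpha(w)=(1-I_\alpha(w))\Im w$ for $w\notin\R$, and
\begin{equation}\label{eq:lip}
|F_\alpha(z)-F_\alpha(z')|\ge|z-z'|/2\qquad(z,z'\notin\R).
\end{equation}
\end{lem}

\begin{proof}
Up to a real constant, $K_\alpha(w)-w$ is the Cauchy transform of the positive measure $c_dv^2\alpha(dv)$. So the first assertion is Biane's theorem \cite{Bi}, and the formula for $\Im K_\alpha$ is immediate. That formula gives $I_\alpha(F_\alpha(z))<1$, which identifies the inverse. By the Cauchy--Schwarz inequality, $|K_\alpha(w)-K_\alpha(w')|\le2|w-w'|$ when $I_\alpha(w),I_\alpha(w')\le1$.
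\end{proof}

The constants in our results depend on the two sets
\[
N=\{w\in\C:I_0(w)\ge1\},\qquad
\Omega=\Omega_\gamma=\C\setminus F_0(\{|\Im z|\ge\gamma\}).
\]

\begin{lem}\label{lem:geom}\hfill
\begin{enumerate}
\item The set $N$ is compact. It contains $0$ and a disc about each nonzero point of $E$. The support $J$ of $\mu_0$ is an interval, on which $\mu_0$ has an almost everywhere positive density. The map $K_0\colon\C\setminus N\to\C\setminus J$ is conformal and onto.
\item The domain $\Omega$ contains $N\cup\R$ and lies in a horizontal strip. There are $R>1$ and a conformal map $\psi$ from $\Omega$ onto the interior of the ellipse $\{(\zeta+\zeta^{-1})/2:|\zeta|=R\}$, such that $\psi$ is real and increasing on $\R$ and $\psi(E)=[-1,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) The function $I_0$ is lower semicontinuous and decreases in $|\Im w|$. It is infinite on $E\setminus\{0\}$, strictly monotone on each side of $E$, and equal to $c\ge1$ at $0$. Hence $N\cap\R$ is an interval $[u_-,u_+]$, and $I_0>1$ on $(u_-,u_+)\setminus\{0\}$. Above these points the boundary of $N$ is nonreal. The claims follow from Lemma \ref{lem:biane}, reflection and Stieltjes inversion, with $J=[K_0(u_-),K_0(u_+)]$.

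(2) A nonreal $w$ lies in $\Omega$ exactly when $|\Im w|(1-I_0(w))<\gamma$. So the vertical sections of $\Omega$ are symmetric intervals of bounded length. Map the doubly connected domain $\Omega\setminus E$ conformally onto $\{1<|\zeta|<R\}$, with $E$ corresponding to the unit circle. By symmetry, the map $\Phi$ can be normalized to commute with conjugation and to be positive to the right of $E$. Then $\psi=(\Phi+\Phi^{-1})/2$ extends across $E$ by reflection.
\end{proof}

\begin{defn}
Let $\Phi$ be as in this proof, and set $|\Phi|=1$ on $E$. Define
\begin{equation}\label{eq:const}
\rho=\max_N|\Phi|\in(1,R),\qquad
C_\gamma=\frac{\pi\log\rho}{\sqrt3}\left(\int_E\frac{1-\psi(x)^2}{\psi'(x)^2}f_0(x)\,dx\right)^{1/2}.
\end{equation}
\end{defn}

The numbers $R$, $\rho$ and $C_\gamma$ depend only on $c$, $f_0$ and $\gamma$.

\section{Limits of the Optimization}

\begin{thm}\label{thm:stat}
Assume \textup{(A)}, and fix $0<\gamma_1\le\gamma_2$. There is a constant $C$ such that the following holds with probability tending to one. For every $\gamma\in[\gamma_1,\gamma_2]$ and every stationary point $v$ of $\cL_\gamma$,
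\[
\#\{v_1,\dots,v_p\}\le C\log d,\qquad V(v,b)\ge\frac{\sqrt p}{C\log d}.
\]
\end{thm}

Let $\mathcal N(v,\eps)$ be the least number of intervals of length $\eps/\log d$ that together contain at least $(1-\eps)p$ entries of $v$.

\begin{thm}\label{thm:min}
Assume \textup{(A)}, and fix $\gamma>0$. There is a sequence $\eps_d\to0$ such that, with probability tending to one, every global minimizer $\hat b$ of $\cL_\gamma$ on $[-M,M]^p$ satisfies
\begin{enumerate}
\item $\cL_\gamma(\hat b)=d^{-2\log R/\log\rho+o(1)}$,
\item $\displaystyle\mathcal N(\hat b,\eps_d)=(1+o(1))\frac{\log d}{2\log\rho}$,
\item $\displaystyle V(\hat b,b)=(C_\gamma+o(1))\frac{\sqrt p}{\log d}$.
\end{enumerate}
\end{thm}

In particular, both orders in Theorem \ref{thm:stat} are attained.

\begin{prop}\label{prop:scale}
For $c$ and $f_0$ as in \textup{(A)},
\[
0<\lim_{\gamma\to0}C_\gamma=\inf_{\gamma>0}C_\gamma\le\sup_{\gamma>0}C_\gamma<\infty .
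\]
\end{prop}

\begin{prop}\label{prop:near}
Assume \textup{(A)}, and fix $\gamma,\eps>0$. There is $\delta>0$ such that, with probability tending to one, some $v\in E^p$ satisfies $\cL_\gamma(v)\le d^\eps\cL_\gamma(\hat b)$ and $V(v,b)\le p^{1/2-\delta}$.
\end{prop}

The four proofs are given in Section \ref{ssec:proofs}.

\section{Theory}

\subsection{Stationary Points}
We begin with a deterministic statement: a stationary point with many distinct entries must fit the data almost perfectly. For a reciprocal Cauchy transform $F$, write
\[
k_F(x,w)=\frac1{2\pi i}\left[\frac{F'(x+i\gamma)}{F(x+i\gamma)-w}-\frac{F'(x-i\gamma)}{F(x-i\gamma)-w}\right].
\]

\begin{prop}\label{prop:zeros}
Suppose that $M,c_d,\gamma,\gamma^{-1}\le A$, and let $\nu$ be any probability measure on $[-A,A]$. A stationary point $v$ with $\cL_\gamma(v)>0$ has at most $C\log(2+1/\cL_\gamma(v))$ distinct entries, where $C$ depends only on $A$.
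\end{prop}

\begin{proof}
Write $\alpha=\alpha_v$, $F=F_\alpha$ and $s=q/q_\alpha-1$. Both $\nu$ and $\mu_\alpha$ are supported in $[-A',A']$, where $A'=A(1+\sqrt A)^2$. Hence $|s(x)|\le C/(1+|x|)$, and $F(z)-z$ and $F'(z)$ are bounded at distance at least $\gamma/2$ from this interval. Put
\[
D(w)=\int s(x)k_F(x,w)\,dx .
\]
Differentiating $K_\alpha(F(z))=z$ gives $\partial_{v_i}G_{\mu_\alpha}=d^{-1}F'/(F-v_i)^2$. Therefore $\partial_{v_i}\cL_\gamma=d^{-1}D'(v_i)$, and it suffices to count the zeros of $D'$ in $[-M,M]$.

Let $\Gamma$ be the boundary of $\{|\Re z|\le A'+1,\ |\Im z|\le\gamma/2\}$, and let $H=G_\nu-G_{\mu_\alpha}$. By \eqref{eq:lip}, $F$ is injective outside $\Gamma$. So for $z'$ outside $\Gamma$, the residue theorem gives
\[
\frac1{2\pi i}\oint_\Gamma\frac{F'(z')}{F(z')-F(z)}H(z)\,dz=H(z').
\]
Consequently
\[
-\frac1{2\pi i}\oint_\Gamma D(F(z))H(z)\,dz=\int\frac{(q-q_\alpha)^2}{q_\alpha}\,dx\ge\cL_\gamma(v).
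\]
Since $\oint_\Gamma H=0$, we may subtract a constant from $D$. Thus $\max_{F(\Gamma)}|D'|\ge\cL_\gamma(v)/C$.

Let $\mathcal K$ be the union of $F(\Gamma)$ and a real interval of bounded length that meets $F(\Gamma)$ and contains $[-M,M]$. This set is connected and has bounded diameter. By \eqref{eq:lip} and $|\Im F(z)|\ge|\Im z|$, its distance from $F(\R\pm i\gamma)$ is at least $\gamma/4$. Hence $D'$ is holomorphic and bounded by $C$ on the $\gamma/8$-neighborhood of $\mathcal K$. Apply the three circles theorem along a chain of boundedly many discs. It shows that $\max|D'|\ge(\cL_\gamma(v)/C)^C$ on every disc of radius $\gamma/100$ centered in $\mathcal K$. Jensen's formula now bounds the number of zeros.
\end{proof}

\subsection{Free Deconvolution of the Sample}
From now on we assume (A), fix $\gamma$, and take $d$ large. We work on events of probability tending to one, and all $o(1)$ terms are deterministic. If an estimate holds in this sense for each fixed value of a small parameter, it also holds when that parameter tends to zero slowly enough. We use this repeatedly.

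Let $J_\eta$ be the closed complex $\eta$-neighborhood of $J$.

\begin{lem}\label{lem:sample}
For each $\eta>0$, the measures $\nu$ and $\mu_b$ are supported in $J_\eta$. Uniformly outside $J_\eta$,
\[
|G_{\mu_b}-G_{\mu_0}|\le Cd^{-a},\qquad|G_\nu-G_{\mu_b}|\le d^{-1+o(1)}.
\]
\end{lem}

\begin{proof}
Outside any neighborhood of $N$, we have $K_b-K_0=O(d^{-a})$ and $I_b<1$. Together with Lemma \ref{lem:biane}, this proves the statements on $\mu_b$.

In the real case, all eigenvalues of $W$ eventually lie within any fixed distance of $\supp\mu_b$, by \cite[Theorem 2.4]{FSW} with one variance component. In the complex case, we use Male's theorem \cite{Ma}: the spectrum of a self-adjoint polynomial in a GUE matrix and strongly convergent deterministic matrices converges to the spectrum of its free limit. It applies to $W\oplus x_0I_p$ with $x_0\in J$, since $Z$ is a rescaled corner of a GUE matrix. This proves the statement on $\supp\nu$.

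Let $z$ range over a compact subset of $\HP$, and put $g=\E G_\nu(z)$. The Gaussian Poincar\'e inequality gives $\E|G_\nu(z)-g|^2=O(d^{-2})$. Write $W=\sum_jb_jx_jx_j^*$ and $s_j=x_j^*(z-W+b_jx_jx_j^*)^{-1}x_j$. Then
\[
zG_\nu(z)-1=\frac1d\sum_j\frac{b_js_j}{1-b_js_j},\qquad
\E s_j=g+O(d^{-1}),\qquad\E|s_j-g|^4=O(d^{-2}).
\]
The factor $(1-b_jg)^{-1}$ is bounded, and $(1-b_js_j)^{-1}=1+b_jx_j^*(z-W)^{-1}x_j$ has bounded moments. Expand each summand to first order about $g$. The remainder is $b_j^2(s_j-g)^2(1-b_jg)^{-2}(1-b_js_j)^{-1}$. Taking expectations gives $K_b(1/g)=z+O(d^{-1})$, so $g=G_{\mu_b}(z)+O(d^{-1})$ by Lemma \ref{lem:biane}.

By the mean value inequality, $|G_\nu-G_{\mu_b}|\le d^{-1+o(1)}$ uniformly on compact subsets of $\C\setminus\R$. On $\partial J_{\eta/2}$ this covers everything except two arbitrarily short arcs, where the difference is bounded. The two-constants theorem outside $J_{\eta/2}$ completes the proof.
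\end{proof}

Put $\tilde F=1/G_\nu$. Then $|\tilde F-F_b|\le d^{-1+o(1)}$ outside each $J_\eta$. By \eqref{eq:lip} and Rouch\'e's theorem, $\tilde F$ is injective there, and its inverse $\tilde K$ satisfies $|\tilde K-K_b|\le d^{-1+o(1)}$ outside each neighborhood of $N$.

\begin{defn}
For $f$ holomorphic on a fixed neighborhood of $N$, define
\[
\xi(f)=\frac1{2\pi ic_d}\oint f(w)\frac{\tilde K(w)-K_b(w)}{w^2}\,dw,\qquad
\tilde\alpha(f)=\alpha_b(f)+\xi(f),
\]
where the contour surrounds $N$. We call $\tilde\alpha$ the \emph{deconvolved sample}.
\end{defn}

The functional $\tilde\alpha$ is real and has mass one, but it need not be positive. For $\alpha\in\cP$, the difference $\zeta=\alpha-\tilde\alpha$ is given by
\begin{equation}\label{eq:zeta}
\zeta(f)=\frac1{2\pi i}\oint fG_\zeta\,dw,\qquad G_\zeta(w)=\frac{K_\alpha(w)-\tilde K(w)}{c_dw^2},
\end{equation}
with a contour around $N\cup[-M,M]$. Expanding $\tilde F(\tilde K(w))=w$ to first order gives, for small fixed $\eta$,
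\begin{equation}\label{eq:lin}
\xi(f)=\frac1{2\pi ic_d}\oint_{\partial J_\eta}f(F_b)\,(G_\nu-G_{\mu_b})\,dz
+O\Big(d^{-2+o(1)}\max_{\partial J_\eta}|f\circ F_b|\Big).
\end{equation}

\bpara{Chebyshev Expansions}
Put
\[
L=\log d,\qquad n=L/\log\rho,\qquad t_j=T_j\circ\psi=(\Phi^j+\Phi^{-j})/2,
\]
where $T_j$ is the Chebyshev polynomial. Thus $\rho^n=d$. For $1<s<R$, let $\Omega(s)$ be the compact set $\{|\Phi|\le s\}$. Fix $R_1\in(\rho,R)$ with $[-M,M]\subset\Omega(R_1)$. A function $f$ holomorphic near $\Omega(s)$ has an expansion
\begin{equation}\label{eq:cheb}
f=\sum_{j\ge0}a_jt_j,\qquad|a_j|\le2\min\Big\{\max_E|f|,\ s^{-j}\max_{\Omega(s)}|f|\Big\}.
\end{equation}
We have $|\xi(t_j)|\le d^{-1+o(1)}s^j$ for each $s\in(\rho,R)$. Letting $s$ decrease to $\rho$ gives
\begin{equation}\label{eq:xi}
|\xi(t_j)|\le d^{o(1)}\rho^{j-n}\quad(j\le n),\qquad|\xi(t_j)|\le d^{o(1)}R_1^{j-n}\quad(j\ge n).
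\end{equation}

\subsection{Quadratic Approximation of the Loss}
For a real linear combination $\zeta$ of $\tilde\alpha$ and elements of $\cP$, put
\[
\Lambda\zeta(x)=-c_d\,\zeta\big(k_{\tilde F}(x,\cdot)\big),\qquad
\langle\zeta,\zeta'\rangle=\int\frac{\Lambda\zeta\,\Lambda\zeta'}q\,dx,\qquad\|\zeta\|^2=\langle\zeta,\zeta\rangle .
\]
We have $q\asymp(1+x^2)^{-1}$. For each $s<R$, the function $k_{\tilde F}(x,\cdot)$ is holomorphic near $\Omega(s)$, and
\begin{equation}\label{eq:ker}
\max_{\Omega(s)}|k_{\tilde F}(x,\cdot)|\le C_s(1+x^2)^{-1}.
\end{equation}

\begin{lem}\label{lem:quad}
The following hold uniformly in $\alpha\in\cP$, with $\zeta=\alpha-\tilde\alpha$.
\begin{enumerate}
\item For $\eps\in(0,1)$ and $f$ bounded and holomorphic on $\Omega$, we have $|\zeta(f)|\le C_\eps\|\zeta\|^{1-\eps}\sup_\Omega|f|$.
\item If $\|\zeta\|$ is below a fixed positive constant, then $\sqrt{2\cL_\gamma(\alpha)}=\|\zeta\|+O(\|\zeta\|^{3/2})$.
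\item If $\cL_\gamma(\alpha)\to0$, then $\|\zeta\|\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $e(z)=K_\alpha(\tilde F(z))-z$ and $H=-G_\nu'e$. For a fixed large $A$, the function $e$ is holomorphic and uniformly bounded on
\[
\mathcal U=\{|\Im z|>\gamma/2\}\cup\{|z|>A\}\cup\{\infty\}.
\]
For $\Im z\ge\gamma/2$ we have $|G_\nu'(z)|\asymp(1+|z|^2)^{-1}$, because $|\tilde F'|\ge1/3$ there. By \eqref{eq:zeta}, $H=c_d\tilde F'G_\zeta(\tilde F)$. Hence $\Lambda\zeta(x)=-\pi^{-1}\Im H(x+i\gamma)$.

Since $\int|\Lambda\zeta|\le\|\zeta\|$, the Schwarz integral formula gives $|H|\le\|\zeta\|/t$ on $\{\Im z\ge\gamma+t\}$. We claim that, for a small $t=t(\eps)>0$,
\begin{equation}\label{eq:e}
|e(z)|\le C_\eps\|\zeta\|^{1-\eps}\qquad(\Im z\ge\gamma-t).
\end{equation}
On a large circle $|z|=A_1$ we have $|e|\le C_{A_1}\|\zeta\|$, except on arcs of angle $O(1/A_1)$. The two-constants theorem gives \eqref{eq:e} for $|z|\ge2A_1$, if $A_1=A_1(\eps)$ is large. For $|z|\le2A_1$, apply the three lines theorem to $H$ between the heights $\gamma/2$ and $\gamma+t$.

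(1) Move the contour in \eqref{eq:zeta} to the curves $F_0(\R\pm i(\gamma-t/2))$. This is allowed because $G_\zeta=O(w^{-2})$ and $\Omega$ lies in a strip. On these curves $|\Im\tilde K|\ge\gamma-t$. So \eqref{eq:e} bounds $c_dw^2G_\zeta(w)=e(\tilde K(w))$, and (1) follows.

(2) Take $\eps=1/4$. Then $e$ and $e'$ are $O(\|\zeta\|^{3/4})$ near $\R+i\gamma$, and Lemma \ref{lem:biane} gives $G_\nu(z)=G_{\mu_\alpha}(z+e(z))$ there. By Taylor's formula,
\[
q_\alpha-q=\Lambda\zeta+O(\|\zeta\|^{3/2}q),\qquad\Lambda\zeta=O(\|\zeta\|^{3/4}q).
\]
Now use $\cL_\gamma(\alpha)=\int q\,(s-\log(1+s))\,dx$ with $s=q_\alpha/q-1$.

(3) By Pinsker's inequality, $G_{\mu_\alpha}-G_\nu\to0$ on $\{\Im z\ge2\gamma\}$. So $e=K_\alpha(\tilde F)-K_\alpha(F_\alpha)\to0$ on compact subsets of that half-plane. By Vitali's theorem on $\mathcal U$, $e\to0$ uniformly on $\R+i\gamma$.
\end{proof}

\subsection{A Lower Bound for the Loss}
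We next show that $\tilde\alpha$ violates positivity at degree $n$.

\begin{prop}\label{prop:lower}
We have $\inf_{\alpha\in\cP}\|\alpha-\tilde\alpha\|\ge R^{-n}d^{-o(1)}$.
\end{prop}

\begin{proof}
Fix a small $\eps>0$, and put
\[
g=t_{\lceil n/2\rceil}^2,\qquad f(w)=g(w)e^{-i\eps Lw},\qquad
\phi=\frac{\log|\Phi|}{\log\rho}+\eps\Im w,\qquad m=\max_N\phi .
\]
Then $|f|\le Cd^{\phi}$ on $\Omega$, and $|f|=d^{\phi+o(1)}$ locally uniformly off $E$.

We have $m>1$. This is clear if $|\Phi|$ attains its maximum over $N$ at a nonreal point. Otherwise it does so at a real point $w_0\notin E$. Near $w_0$, both $I_0$ and $\log|\Phi|$ are smooth and even in $\Im w$, and the derivative of $I_0$ along $\R$ is nonzero. So $N$ contains points $w_0+O(y^2)+iy$, at which $\phi=1+\eps y+O(y^2)$.

We shall prove that
\begin{equation}\label{eq:big}
|\tilde\alpha(f)|\ge d^{m-1-o(1)}.
\end{equation}
This suffices. Indeed, $|\tilde\alpha(g)|\le d^{o(1)}$ by \eqref{eq:xi}, while every $\alpha\in\cP$ satisfies $|\alpha(f)|\le\alpha(g)$. Thus $\zeta=\alpha-\tilde\alpha$ has $|\zeta(f)|+|\zeta(g)|\ge1$. Lemma \ref{lem:quad}(1) gives $\|\zeta\|\ge R^{-n}d^{-C\eps}$, and $\eps$ is arbitrary.

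\emph{Step 1: a linear statistic.} Define the deterministic function
\[
h(x)=\frac{d^{-m}}{2\pi i}\oint_{\partial J_{\gamma/2}}\frac{f(F_b(z))}{z-x}\,dz .
\]
It is holomorphic and bounded by $d^C$ on $J_{\gamma/4}$. We may shrink the contour to $\partial J_\eta$ for any fixed small $\eta$. This has three consequences. First, for each $\delta>0$ we have $|h|\le d^\delta$ on some fixed neighborhood of $J$. Second, for each fixed $z\in J_{\gamma/4}\setminus J$,
\begin{equation}\label{eq:h}
h(z)=d^{-m}f(F_b(z))+O(d^{o(1)}).
\end{equation}
Third, by \eqref{eq:lin},
\begin{equation}\label{eq:stat}
c_dd^{1-m}\tilde\alpha(f)=\Tr h(W)+(\text{a deterministic number})+O(d^{-1+o(1)}).
\end{equation}

\emph{Step 2: $h$ is not nearly constant.} The function $\phi$ is harmonic and nonconstant on $\Omega\setminus E$, and its maximum over $N$ is attained off $E$. Hence there are points $w\notin N$, arbitrarily close to $N$, with $\phi(w)>m$. Taking $z=K_0(w)$ in \eqref{eq:h}, we get $\max_{J_\eta}|h'|\ge1$ for every fixed small $\eta$. We deduce that
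\begin{equation}\label{eq:energy}
\int x^2|h'(x)|^2\,\mu_0(dx)\ge d^{-o(1)}.
\end{equation}
Suppose instead that the integral is at most $d^{-3\delta}$ along a subsequence, with $0<\delta<1$. By Lemma \ref{lem:geom}(1), $|h'|\le d^{-\delta}$ on $J$ outside a set of length $o(1)$. On a fixed neighborhood of $J$, $h'$ is within $1/d$ of a polynomial of degree $O(L)$. Remez's inequality bounds this polynomial by $d^{-\delta+o(1)}$ on $J$. Bernstein's growth inequality then bounds it by $d^{-\delta/2}$ on $J_\eta$ for small $\eta$. This is a contradiction.

\emph{Step 3: anti-concentration.} Fix $\delta\in(0,a/4)$. On $\R$, either the real or the imaginary part of $h$ satisfies \eqref{eq:energy}. Multiply that part by a fixed smooth cutoff equal to one near $J$, to obtain $h_1$ with $\|h_1\|_{C^2}\le Cd^\delta$. Put $u(x)=xh_1'(x)$. Near $J$, the function $u$ extends holomorphically with the bound $Cd^\delta$. So Lemma \ref{lem:sample} gives
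\[
\nu(u^2)\ge\mu_0(u^2)-d^{-a+2\delta+o(1)}\ge d^{-\delta}.
\]

Regard $Z$ as a real Gaussian vector with covariance $(\beta d)^{-1}I$, where $\beta=1$ or $2$. Put $S=\Tr h_1(W)$, and consider the vector field $Y=Zu(W)$. Then $\nabla S\cdot Y=2\Tr u(W)^2\ge0$. The Gaussian divergence $Y^\sharp=\beta d\,Z\cdot Y-\operatorname{div}Y$ satisfies
\[
\E(Y^\sharp)^2\le\beta d\,\E|Y|^2+\E\|\nabla Y\|_{\mathrm{HS}}^2\le Cd^{2+2\delta}.
\]
Here we used that $\nabla Y$ acts on a space of dimension $O(d^2)$ with operator norm at most $C(1+\|Z\|^2)\|u\|_{C^1}$. For $s\in\R$ and $t>0$, let $\chi$ be the truncation of $S-s$ to $[-t,t]$. Gaussian integration by parts gives
\[
\E\big[\mathbf 1_{|S-s|<t}\,2\Tr u(W)^2\big]=\E[\chi Y^\sharp]\le Ctd^{1+\delta}.
\]
Hence $\mathbb P(|S-s|<t)\le Ctd^{2\delta}+o(1)$, uniformly in $s$. Take $t=d^{-3\delta}$. Since $\delta$ is arbitrary, \eqref{eq:stat} yields \eqref{eq:big}.
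\end{proof}

\subsection{A Convex Relaxation}
We cannot simply allow arbitrary weights, because atoms of mass much less than $1/p$ far from $E$ may affect the minimum. We therefore freeze the distant entries and relax only the others.

Let $X$ be the interval $[-M,M]\cap\Omega(\rho^{1/4})$, which contains $E$. Let $\lambda$ be the uniform measure on $X$ of total mass $d^{-1/2}$. Let $\alpha_\out$ be a positive measure on $[-M,M]\setminus X$, possibly random, such that
\begin{equation}\label{eq:out}
\int|\Phi|^n\,d\alpha_\out\le d^{o(1)}.
\end{equation}
Its mass is then $o(1)$. Consider the probability measures $\alpha_\out+\lambda+\sigma$, where $\sigma\ge0$ is supported in $X$. Let $\alpha_*$ minimize $\|\alpha-\tilde\alpha\|$ among them, and put $r=\|\alpha_*-\tilde\alpha\|$. Define
\[
D(w)=-c_d\int\frac{\Lambda(\alpha_*-\tilde\alpha)(x)}{q(x)}k_{\tilde F}(x,w)\,dx+\text{constant},
\]
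with the constant chosen so that $\min_XD=0$. Then $\zeta(D)=\langle\alpha_*-\tilde\alpha,\zeta\rangle$ whenever $\zeta$ has mass zero. Put $B=\max_ED$.

\begin{lem}\label{lem:dual}\hfill
\begin{enumerate}
\item We have $r=R^{-n}d^{o(1)}$, $B=r^2d^{o(1)}$ and $\max_XD\le Bd^{1/4+o(1)}$.
\item For each $\eps>0$ there is a set $S\subset E$ of length $o(1)$, consisting of at most $(1+\eps)n/2+1$ closed intervals, such that $D\ge Bd^{-\eps}$ on $E\setminus S$.
\end{enumerate}
\end{lem}

\begin{proof}
By optimality, $D$ vanishes on the support of the free part $\sigma$ of $\alpha_*$. Since $r^2=(\alpha_*-\tilde\alpha)(D)$, we obtain
\begin{equation}\label{eq:dual}
r^2+\alpha_b(D)=\Xi(D),\qquad\Xi=\alpha_\out+\lambda-\xi .
\end{equation}
By \eqref{eq:xi}, \eqref{eq:out} and the choice of $X$,
\[
|\Xi(t_j)|\le d^{o(1)}\rho^{(j-n)/4}\quad(j\le n),\qquad|\Xi(t_j)|\le d^{o(1)}R_1^{j-n}\quad(j\ge n).
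\]
Write $D=\sum a_jt_j$. By \eqref{eq:cheb} and \eqref{eq:ker},
\begin{equation}\label{eq:aj}
|a_j|\le2B,\qquad|a_j|\le C_srs^{-j}\quad(s<R).
\end{equation}

By \eqref{eq:aj} and Proposition \ref{prop:lower}, $D$ is within $r^2$ on $E$ of a polynomial in $\psi$ of degree $O(L)$. Markov's inequality gives $D\ge B/2-2r^2$ on a subinterval of $E$ of length $1/(CL^2)$. By (A), this interval has $\alpha_b$-mass at least $1/(CL^2)$. As $D\ge0$ on $E$, \eqref{eq:dual} implies
\[
r^2+B\le CL^2\sum_j|a_j|\,|\Xi(t_j)|.
\]
The terms with $j\le(1-\eps)n$ contribute at most $Bd^{-\eps/4+o(1)}$. Those with $j\ge(1+\eps)n$ contribute at most $d^{o(1)}rs^{-n}(R_1/s)^{\eps n}$. For $s$ close to $R$ this is $o(r^2)$, by Proposition \ref{prop:lower}. So some $j$ with $|j-n|\le\eps n$ has $|a_j|\ge d^{-C\eps}(r^2+B)$. Letting $\eps\to0$, we find $j_*=n+o(n)$ with
\begin{equation}\label{eq:peak}
|a_{j_*}|\ge d^{-o(1)}(r^2+B).
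\end{equation}
On the other hand, \eqref{eq:aj} gives $|a_{j_*}|\le\min\{2B,\,rR^{-n}d^{o(1)}\}$. Together with Proposition \ref{prop:lower}, this proves the first two claims of (1). It also turns \eqref{eq:aj} into
\begin{equation}\label{eq:aj2}
|a_j|\le Bd^{o(1)}\min\{1,s^{n-j}\}\qquad\text{for each fixed }s\in(R_1,R).
\end{equation}
Hence $|D|\le Bd^{o(1)}|\Phi|^n$ on $\Omega(R_1)$, which gives the third claim.

For (2), consider the subharmonic function
\[
U(\zeta)=\log\frac{\big|\sum_ja_j(\zeta^j+\zeta^{-j})\big|}{2B|\zeta|^n},\qquad1\le|\zeta|\le R_1 .
\]
It is at most $o(L)$ everywhere, and at most $0$ on the unit circle. By \eqref{eq:peak} and Cauchy's estimate, $U\ge-o(L)$ at some point of modulus $\sqrt{R_1}$. The harmonic measure from that point has a density bounded below on the unit circle. Therefore $\int_0^{2\pi}U(e^{i\theta})\,d\theta\ge-o(L)$. It follows that $\{x\in E:D(x)\le3Bd^{-\eps}\}$ has length $o(1)$.

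Put $P=\sum_{j\le(1+\eps)n}a_jt_j$. Since $s>\rho$ in \eqref{eq:aj2}, we have $|D-P|\le Bd^{-\eps}$ on $E$. The set $S=\{x\in E:P(x)\le2Bd^{-\eps}\}$ has the required properties.
\end{proof}

To return to equal weights, we use the following consequence of Kane's theorem.

\begin{lem}\label{lem:kane}
Let $\sigma$ be a probability measure on $X$, or on $E$, that dominates $\kappa$ times the uniform probability measure there. For integers $m\ge1$ and $p'>Cm^3/\kappa$, there are $p'$ points of that interval whose empirical measure agrees with $\sigma$ on $t_0,\dots,t_m$.
\end{lem}

\begin{proof}
Let $\mathcal V$ be an $m$-dimensional space of bounded continuous functions of mean zero on a path-connected probability space. Put $K=\sup_{0\ne f\in\mathcal V}\sup f/|\inf f|$. By \cite[Theorem 4]{Ka}, for every $p'>(m-1)(K+1)$ there are $p'$ points over which each $f\in\mathcal V$ sums to zero. For polynomials in $\psi$ of degree at most $m$, Markov's inequality applied to $f-\inf f$ gives $K+1\le Cm^2/\kappa$.
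\end{proof}

\subsection{Proof of the Main Theorems}\label{ssec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
Proposition \ref{prop:lower} and Lemma \ref{lem:quad}, at the scale $\gamma_2$, give $\inf_\cP\cL_{\gamma_2}\ge d^{-C}$. The Cauchy kernels form a convolution semigroup, and convolution decreases relative entropy. So $\cL_\gamma\ge\cL_{\gamma_2}$ for all $\gamma\le\gamma_2$. Proposition \ref{prop:zeros} now shows that $v$ has $k\le C\log d$ distinct entries.

By (A), at most half of the entries of $b$ lie within $t=1/(8k\max f_0)$ of these $k$ values. Hence $V(v,b)\ge t\sqrt{p/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:min}]
Write $\hat\alpha=\alpha_{\hat b}$ and $\hat r=\|\hat\alpha-\tilde\alpha\|$.

\emph{Step 1: the minimal loss.} Suppose that $\alpha_\out$ satisfies \eqref{eq:out} and is a sum of atoms of mass $1/p$. Apply Lemma \ref{lem:kane} to the normalized restriction of $\alpha_*$ to $X$, with $m=\lceil L^2\rceil$ and $\kappa=d^{-1/2}$. We obtain $v\in[-M,M]^p$ such that $\alpha_v$ and $\alpha_*$ agree on $t_0,\dots,t_m$. By \eqref{eq:cheb} and \eqref{eq:ker}, $\|\alpha_v-\alpha_*\|\le e^{-L^2/C}$. Since $\cL_\gamma(\hat b)\le\cL_\gamma(v)$, Lemma \ref{lem:quad} gives
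\begin{equation}\label{eq:compare}
\hat r\le r+Cr^{3/2}.
\end{equation}
Taking $\alpha_\out=0$, we get $\hat r=R^{-n}d^{o(1)}$ from Lemma \ref{lem:dual} and Proposition \ref{prop:lower}. This proves (1). Moreover, by Lemma \ref{lem:quad}(1) and \eqref{eq:xi},
\begin{equation}\label{eq:mom}
|(\hat\alpha-\alpha_b)(t_j)|\le d^{o(1)}\rho^{j-n}\qquad(j\le n+2).
\end{equation}

\emph{Step 2: concentration on few intervals.} Let $j\in[n,n+2)$ be even. Then $t_j\ge-1$ on $E$, and $t_j\ge|\Phi|^n/2$ on $\R\setminus E$. So \eqref{eq:mom} shows that the restriction of $\hat\alpha$ to $[-M,M]\setminus X$ satisfies \eqref{eq:out}. We now take this restriction as $\alpha_\out$. Then
\[
\hat r^2\ge r^2+2(\hat\alpha-\alpha_*)(D)=r^2+2\int_XD\,d\hat\alpha-2\lambda(D).
\]
By \eqref{eq:compare}, Lemma \ref{lem:dual}(1) and $r\le1/d$, we get $\int_XD\,d\hat\alpha\le Bd^{-1/4+o(1)}$. Let $\eps\to0$ slowly in Lemma \ref{lem:dual}(2). We obtain a union $S$ of at most $(1+o(1))n/2$ intervals, with
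\begin{equation}\label{eq:S}
|S|=o(1),\qquad\hat\alpha(E\setminus S)\le d^{-1/5}.
\end{equation}

\emph{Step 3: discrepancy.} Identify $E$ with $[0,\pi]$ through $\theta=\arccos(-\psi(x))$. In this coordinate $\alpha_0$ has the continuous density $\varphi(\theta)=f_0(x)\sin\theta/\psi'(x)$. Put $\Delta(\theta)=(\hat\alpha-\alpha_0)([0,\theta])$. We claim that, uniformly in $\theta$,
\begin{equation}\label{eq:disc}
n|\Delta(\theta)|\le\pi\varphi(\theta)+o(1).
\end{equation}

Fix a small $\eps>0$. By \eqref{eq:mom} and (A), $|(\hat\alpha-\alpha_0)(P)|$ is at most a negative power of $d$ for every polynomial $P$ in $\psi$ of degree at most $(1-\eps)n$ with $\max_E|P|\le3$. Put $k=\lfloor(1-\eps)n/2\rfloor$ and $m=\lfloor(1-2\eps)n\rfloor$. We first apply this to
\[
Q=\Big(\frac1{k+1}\sum_{l=0}^k\Phi^{k-2l}\Big)^2 .
\]
On $E$ we have $Q=\sin^2((k+1)\theta)/((k+1)\sin\theta)^2$, so $\alpha_0(Q)=O(n^{-2}\log n)$. On $\R\setminus E$ all summands have the same sign, and a fixed proportion of them have modulus at least $|\Phi|^{m/2}$. Hence
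\begin{equation}\label{eq:tail}
\int_{\R\setminus E}|\Phi|^m\,d\hat\alpha=O(n^{-2}\log n).
\end{equation}

Let $\mathcal F_m$ be the Fej\'er kernel of degree $m$ and mean one, and let $\theta\in(0,\pi)$. Vaaler's theorem \cite[Theorems 18 and 19]{Va} provides an even trigonometric polynomial $P$ of degree at most $m$, with the same mean as $\mathbf 1_{[-\theta,\theta]}$, such that
\[
|P-\mathbf 1_{[-\theta,\theta]}|\le P_1:=\frac{\mathcal F_m(\cdot-\theta)+\mathcal F_m(\cdot+\theta)}{2(m+1)}.
\]
Thus $P+P_1$ majorizes the indicator and $P-P_1$ minorizes it. Each error is bounded by $2P_1$ and has integral $\pi/(m+1)$ over $[0,\pi]$. So its integral against $\varphi$ is $(\pi\varphi(\theta)+o(1))/(m+1)$, uniformly in $\theta$. As polynomials in $\psi$, the functions $P\pm P_1$ are bounded by $3|\Phi|^m$. By \eqref{eq:tail}, the mass outside $E$ contributes $o(1/n)$ to their $\hat\alpha$-integrals. Hence $(m+1)|\Delta(\theta)|\le\pi\varphi(\theta)+o(1)$, and $\eps\to0$ gives \eqref{eq:disc}.

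\emph{Step 4: the number of clusters.} By \eqref{eq:disc}, an interval of length $l$ in $[0,\pi]$ has $\hat\alpha$-mass at most $C(l+1/n)$. By \eqref{eq:S}, all but $o(n)$ components of $S$ have length $o(1/n)$, and the remaining ones carry mass $o(1)$. This proves the upper bound in (2), for a suitable $\eps_d\to0$.

For the lower bound, fix $\eta>0$. The measure $\varphi^{-1}\hat\alpha$ has mass $\pi-2\eta+o(1)$ on $[\eta,\pi-\eta]$. By \eqref{eq:disc}, it gives mass at most $(2\pi+o(1))/n$ to each subinterval of length $o(1/n)$. So at least $(\pi-2\eta-o(1))n/2\pi$ such intervals are needed. This proves (2).

\emph{Step 5: the shape of $\Delta$.} Call the components of $[\eta,\pi-\eta]\setminus S$ \emph{gaps}, and let $\eta\to0$ slowly. On a gap, \eqref{eq:S} shows that $\Delta$ decreases at the rate $\varphi$, up to a total error $d^{-1/5}$. By \eqref{eq:disc}, every gap therefore has length at most $(2\pi+o(1))/n$. But there are at most $(1+o(1))n/2$ gaps, and their total length is $\pi-o(1)$. Hence the gaps of length $(2\pi+o(1))/n$ cover all of $[0,\pi]$ except a set of length $o(1)$.

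On such a gap, \eqref{eq:disc} forces $n\Delta$ to fall linearly from $\pi\varphi$ to $-\pi\varphi$, up to $o(1)$. Its mean square there is $\pi^2\varphi^2/3+o(1)$. Since $n\Delta$ is bounded, we conclude that
\begin{equation}\label{eq:saw}
n^2\int_E\frac{\Delta^2}{f_0}\,dx\longrightarrow\frac{\pi^2}3\int_E\frac{1-\psi^2}{\psi'^2}f_0\,dx=\frac{C_\gamma^2}{\log^2\rho}.
\end{equation}

\emph{Step 6: the validation loss.} On $[-M,M]$ we have $\operatorname{dist}(x,E)\le C\log^2|\Phi(x)|$. So, by \eqref{eq:tail} with a fixed $\eps$, projecting $\hat\alpha$ onto $E$ moves it by $o(1/n)$ in $\mathcal W_2$. The distribution functions of the projection and of $\alpha_0$ differ by $\Delta+o(1/n)$.

Let $\mathcal A$ be the region between their graphs, and let $Q_0$ be the quantile function of $\alpha_0$. The squared $\mathcal W_2$ distance between the two measures equals $2\iint_{\mathcal A}|x-Q_0(u)|\,dx\,du$. On $\mathcal A$ we have $|u-Q_0^{-1}(x)|=O(1/n)$, and so
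\[
|x-Q_0(u)|=(1+o(1))\,|u-Q_0^{-1}(x)|/f_0(x).
\]
Integrating in $u$ gives
\[
\mathcal W_2(\hat\alpha,\alpha_0)^2=\int_E\frac{\Delta^2}{f_0}\,dx+o(n^{-2}).
\]
Since $\mathcal W_2(\alpha_b,\alpha_0)=O(d^{-a})$, \eqref{eq:saw} proves (3).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:scale}]
Put $u_\gamma=\log|\Phi|/\log\rho$ and $\omega_\gamma=\log|\Phi|/\log R$. Both are harmonic on $\Omega_\gamma\setminus E$ and vanish on $E$. We have $\omega_\gamma\le u_\gamma$ and $\max_Nu_\gamma=1$, and $\omega_\gamma$ is the harmonic measure of $\partial\Omega_\gamma$. With $y=\Im w$, formula \eqref{eq:const} reads
\[
C_\gamma^2=\frac{\pi^2}3\int_E\frac{f_0(x)\,dx}{(\partial_yu_\gamma(x+i0))^2}.
\]
The set $N$ contains a disc with a diameter in $E$, and $u_\gamma\le1$ on it. By reflection, $\partial_yu_\gamma$ is bounded on the middle half of this diameter, uniformly in $\gamma$. So $\inf C_\gamma>0$.

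Choose $A$ with $N\subset\{|w|<A\}$. For $\gamma\le3A$, the domains $\Omega_\gamma$ lie in one strip, and the maximum principle gives $\omega_\gamma\ge y/C$. For $\gamma\ge3A$, the domain contains $\{|w|<3A\}$. The maximum of $u_\gamma$ on $|w|=2A$ is at least one. Harnack's inequality gives $u_\gamma\ge1/C$ on that circle, and hence $u_\gamma\ge y/C$ inside it. So $\sup C_\gamma<\infty$.

Finally, fix $\gamma$ and a small $\eps>0$, and let $\mathcal O=\{u_\gamma<1+\eps\}$. The curve $\partial\mathcal O$ avoids $N$. In a fixed neighborhood of this curve, $\Omega_{\gamma'}$ therefore lies in a strip of width $O(\gamma')$. Hence $\omega_{\gamma'}\to1$ uniformly on $\partial\mathcal O\cap\Omega_{\gamma'}$ as $\gamma'\to0$. For small $\gamma'$, the maximum principle on $(\mathcal O\cap\Omega_{\gamma'})\setminus E$ gives $u_\gamma\le(1+2\eps)\omega_{\gamma'}\le(1+2\eps)u_{\gamma'}$. Thus $C_{\gamma'}\le(1+2\eps)C_\gamma$, which identifies the limit.
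\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:near}]
Fix a small $\eps'>0$ and put $m=\lfloor(1-\eps')n\rfloor$. By \eqref{eq:xi} and (A), the numbers $(\tilde\alpha-\alpha_0)(t_j)$ with $j\le m$ are bounded by a negative power of $d$. Let $Q$ be the polynomial in $\psi$ of degree at most $m$ for which $Q\psi'\,dx$ on $E$ has these moments. Its Legendre expansion shows that $\max_E|Q|$ is also bounded by a negative power of $d$. Thus $\alpha_1=\alpha_0+Q\psi'\,dx$ is a probability measure with a density bounded below on $E$.

The measure $\alpha_1$ agrees with $\tilde\alpha$ on $t_0,\dots,t_m$. By \eqref{eq:cheb}, \eqref{eq:xi} and \eqref{eq:ker}, $\|\alpha_1-\tilde\alpha\|\le R^{-n}d^{C\eps'}$. Apply Lemma \ref{lem:kane} to $\alpha_1$, with degree $\lfloor d^{1/4}\rfloor$, to obtain $v\in E^p$. For small $\eps'$, Lemma \ref{lem:quad} and Theorem \ref{thm:min}(1) give $\cL_\gamma(v)\le d^\eps\cL_\gamma(\hat b)$. By Jackson's theorem, $\mathcal W_1(\alpha_v,\alpha_1)=O(d^{-1/4})$. Hence $V(v,b)^2/p\le2M\,\mathcal W_1(\alpha_v,\alpha_b)$ is bounded by a negative power of $d$.
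\end{proof}

\section{Discussion}

\bpara{The Uniform Example}
Let $p=d$, and let the entries of $b$ be independent and uniform on an unknown interval. One can estimate the interval from the first two moments of $\nu$ and return equally spaced points. This has a validation loss bounded in probability. At every stationary point of the Cauchy noise loss with a fixed scale, the validation loss is instead at least of order $\sqrt d/\log d$. The comparison uses knowledge of the family, but it shows that our lower bound is a property of the method at a single smooth truth.

\bpara{Choice of the Scale}
The experiments of \cite{Ha} reached similar final validation losses at $\gamma=0.1$ and $\gamma=0.01$. Proposition \ref{prop:scale} is consistent with this observation. Those experiments have $d=50$ and finitely many stochastic steps, so our asymptotic results do not predict their numerical values.

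\section{Conclusion}

\noindent For compound Wishart models satisfying (A), complete minimization of the Cauchy noise loss at a fixed scale produces about $\log d/(2\log\rho)$ clusters and a validation loss asymptotic to $C_\gamma\sqrt p/\log d$. Neither another stationary point nor another fixed scale improves this order.

Our lower bounds do not cover iterates stopped before stationarity, and Proposition \ref{prop:near} shows that much better parameters exist at almost the same loss. It does not provide an algorithm that finds them. Scales that tend to zero with $d$, the case $p<d$, and the signal-plus-noise model are also not treated here.

\end{document}
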